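# Covert Communication in the Adversary's Deep Fades: Exact Scaling Laws under Block Fading

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a Rayleigh block fading channel, a transmitter that knows nothing about the fading can covertly send only $\Theta(\sqrt n)$ bits in $n$ channel uses. This paper determines how far that limit can be raised when the transmitter has an estimate, with mean-square error $\varepsilon$, of the fading toward the adversary. We assume a secret codebook, $M\to\infty$ blocks of length at least $\log^7 n$, and an adversary who detects optimally but does not know the fading. The square root law holds if $\varepsilon$ is bounded away from zero and fails if $\varepsilon\to0$. We give matching achievability and converse results, including the leading constant, in three regimes that cover all $(M,\varepsilon)$ outside transition windows. With a perfect estimate, the throughput is a closed-form multiple of $n^{3/4}$ when $M\gg\sqrt n$. When $M\ll\sqrt n$, it is proportional to $\sqrt{nM}$ times an area under the Ingster–Donoho–Jin detection boundary.

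## I. Introduction

In covert communication, Alice wants Bob to decode a message while an adversary, Willie, remains unable to tell whether she transmitted. On the additive white Gaussian noise (AWGN) channel she can send $\Theta(\sqrt n)$ bits in $n$ channel uses and no more [1]. The constant in this square root law (SRL) is known for many channels, under both relative entropy [2], [3] and variational distance [4] constraints.

The SRL also holds under Rayleigh fading. For non-coherent fast fading, [5] expressed the constant as an optimization over input distributions, and [6] recently obtained it in closed form for identically distributed channels to Bob and Willie. Quasi-static multi-antenna channels are treated in [7], where Alice knows only a bound on Willie's gain. Ramtin, Goeckel, and Towsley [8] considered $M$ independent fading blocks, with $M\to\infty$ at an arbitrary rate. They asked whether fading might permit a throughput exponent above $1/2$, as jamming does [9], and showed that it does not. They also showed that the power detector is suboptimal for Willie, although it suffices for their converse.

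In these fading models Alice does not know when Willie's channel is faded. She may, however, be able to find out. If Willie is an active radio, reciprocity lets her measure their common channel from his pilots, while she sends no public pilots in return. We therefore add one parameter to the model of [8]: the mean-square error $\varepsilon\in[0,1]$ of Alice's estimate of Willie's fading. Their model is the case $\varepsilon=1$.

We assume a secret codebook, blocks of length at least $\log^7 n$, and, as in [8], an adversary who does not know the fading. Theorems 1 and 2 show that the throughput is governed by the largest of $\varepsilon$, $n^{-1/4}$, and $M^{-1/2}$, provided that it dominates the others by the margins stated in Section II. Let $\theta$ be Bob's average signal-to-noise ratio (SNR) relative to Willie's, and let $d$ be a constant set by the covertness level. To first order, the throughput in nats is as follows.

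1. If $\varepsilon$ dominates, it is $\theta d\sqrt n/\varepsilon$.
2. If $n^{-1/4}$ dominates, it is $\sqrt{(\pi^2/4-1)\theta d}\;n^{3/4}$.
3. If $M^{-1/2}$ dominates, it is $\theta\sqrt{nM}$ times an area under the detection boundary for sparse Gaussian mixtures. For $\varepsilon=0$ and $M\le n^{1/3}$, this equals $\theta\sqrt{nM(\log M)^3/8}$.

Thus the growth rate of $M$ and the choice of detector, neither of which affects the scaling in [8], now affect the exponent. For example, let $\varepsilon=0$ and $M=n^{1/3}$. Alice can hide order $n^{3/4}$ nats from a power detector, but only order $n^{2/3}\log^{3/2}n$ from the optimal detector.

The third regime is the main contribution. About $Mt$ blocks have a gain of order $t$ toward Willie. For $t\ll M^{-1/2}$, transmission in those blocks appears to him as a sparse mixture. We show that Alice can load all of these scales at once, each almost up to its own detection threshold, and that no code can do better.

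Several ingredients come from earlier work. The detection boundary is due to Ingster [10] and Donoho and Jin [11], and our counting test is a fixed-threshold form of the higher criticism of [11]. General sparse mixtures are treated in [12]. Transmitting during the fades of an unintended receiver is a known strategy in spectrum sharing under a received-power constraint [13], and the second regime uses a water-filling rule of that kind. Transmitter side information is also known to defeat the SRL in other settings, including known additive interference [14] and multi-antenna null steering [15]. Hiding in one secret time slot gives a logarithmic gain [16]. To our knowledge, the scaling laws obtained here for $\varepsilon\to0$ are new.

Section II gives the model and the three regimes. Section III proves the lower and upper bounds. Section IV evaluates them and compares detectors, and Section V concludes.

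## II. Problem Definition and Framework

### A. System Overview

The $n$ channel uses form $M=M(n)$ blocks of length $B=n/M$. Logarithms are natural, and $\ell=\log M$. Throughout, we assume
$$M\to\infty,\qquad B\ge(\log n)^7 .$$
If Alice sends $x_j\in\mathbb C^B$ in block $j$, then Willie and Bob receive
$$Z_j=h_jx_j+N_j^{(w)},\qquad V_j=\sqrt\theta\,g_jx_j+N_j^{(b)}, \tag{1}$$
respectively. The noise vectors are $\mathcal{CN}(0,I_B)$. Path losses and noise variances are absorbed into the input and the constant $\theta>0$. Willie's fading coefficient is
$$h_j=\sqrt{1-\varepsilon}\,a_j+\sqrt\varepsilon\,\tilde a_j,\qquad \varepsilon=\varepsilon(n)\in[0,1]. \tag{2}$$
The variables $a_j,\tilde a_j,g_j$ are $\mathcal{CN}(0,1)$, and they and the noise vectors are mutually independent. Alice observes $a=(a_j)$. Define
$$\xi_j=|a_j|^2,\qquad \gamma_j=\mathbb E\big[|h_j|^2\,\big|\,a_j\big]=(1-\varepsilon)\xi_j+\varepsilon .$$

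The message $W$ is uniform on a set $\mathcal W$. Alice and Bob share an independent secret $S$ of unrestricted size, and Alice's input $x=(x_j)$ is a function of $(W,S,a)$. Covertness is the only constraint on her power. Willie knows the scheme but observes only $Z=(Z_j)$.

In the lower bound, Alice uses $a_j$ only in block $j$, and Bob knows neither the fading nor her power allocation. In the converse, Alice may know all of $a$ in advance, and Bob may know $a$ and $g=(g_j)$.

### B. Covert Rate Asymptotics and Objectives

Let $\mathbb P_0$ and $\mathbb P_1$ be the laws of $Z$ when Alice is silent ($\mathrm H_0$) and when she transmits ($\mathrm H_1$). The smallest sum of false alarm and missed detection probabilities, $\mathbb P_{FA}+\mathbb P_{MD}$, equals $1-\mathrm{TV}(\mathbb P_1,\mathbb P_0)$, where TV is the total variation distance.

Fix $\delta\in(0,1)$. A sequence of codes is *$\delta$-covert* if $\limsup\mathrm{TV}(\mathbb P_1,\mathbb P_0)\le\delta$. It is *reliable* if Bob's average error probability tends to zero. With $\Phi$ the standard normal distribution function, define $d>0$ by $2\Phi(d/2)-1=\delta$.

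We consider three regimes:

- **(R1)** $\varepsilon n^{1/4}\to\infty$ and $\varepsilon\sqrt M/\ell\to\infty$.
- **(R2)** $M/\sqrt n\to\infty$ and $\varepsilon n^{1/4}\ell=O(1)$.
- **(R3)** $M/\sqrt n\to0$ and $\varepsilon\sqrt M\,\ell^k\to0$ for every fixed $k$.

In (R3), set
$$\tau=\max\{M^{-1},B^{-1/2},\varepsilon\},\qquad U=\log\frac1{\tau\sqrt M}.$$
Then $U\to\infty$ and $U\le\ell/2$. Define
$$b(u)=\begin{cases}\sqrt{2u},&0\le u\le\ell/4,\\[2pt] \sqrt{2\ell}-\sqrt{\ell-2u},&\ell/4\le u\le\ell/2.\end{cases} \tag{3}$$
This is the boundary of [10], [11]. It is the critical mean shift for detection when $\sqrt Me^{-u}$ of $M$ standard normal observations are shifted.

Our objective is to show that the covert throughput is
$$L_n=\begin{cases}\theta d\sqrt n/\varepsilon&\text{in (R1)},\\[2pt] \sqrt{(\pi^2/4-1)\,\theta d}\;n^{3/4}&\text{in (R2)},\\[2pt] \theta\sqrt{nM}\displaystyle\int_0^Ub(u)\,du&\text{in (R3)}.\end{cases} \tag{4}$$

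## III. Main Results

We collect four elementary tools and then prove the two bounds. "With high probability" (w.h.p.) means with probability tending to one.

### A. Preliminaries

*1) Block energies.* Define
$$T_j=\frac{\|Z_j\|^2-B}{\sqrt B},\qquad \nu_j=\frac{|h_j|^2\|x_j\|^2}{\sqrt B}.$$
Given $h$ and $x$, the $T_j$ are independent, and $T_j$ is distributed as a normalized noncentral chi-square variable $T(\nu_j)$ with
$$\mathbb Ee^{\lambda T(\nu)}=e^{-\lambda\sqrt B}\Big(1-\frac{\lambda}{\sqrt B}\Big)^{-B}\exp\frac{\lambda\nu}{1-\lambda/\sqrt B},\qquad\lambda<\sqrt B. \tag{5}$$
The variable $T(\nu)$ is stochastically increasing in $\nu$. It has mean $\nu$ and variance $1+2\nu/\sqrt B$, and $\mathbb ET(0)^4\le9$.

The power detector thresholds $\bar T=M^{-1/2}\sum_jT_j$. Its conditional law is given by (5) with $n$ in place of $B$ and $\bar\nu=M^{-1/2}\sum_j\nu_j$ in place of $\nu$. For bounded $\bar\nu$, it is asymptotically $\mathcal N(\bar\nu,1)$.

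In (R3) we have $U=o(B)$. For $\nu=O(\sqrt U)$ and fixed real $\lambda$, (5) therefore gives
$$U^{-1}\log\mathbb Ee^{\lambda\sqrt U(T(\nu)-\nu)}\to\lambda^2/2. \tag{6}$$
By the Gärtner–Ellis theorem [17, Th. 2.3.6], (6) implies $U^{-1}\log\mathbb P(T(\nu)-\nu>v\sqrt U)\to-v^2/2$ for each $v>0$. Monotonicity in $v$ then yields, for nonnegative $y,\nu=O(\sqrt U)$,
$$\log\mathbb P(T(\nu)>y)=-\tfrac12(y-\nu)_+^2+o(U). \tag{7}$$

*2) Willie's gain.* Conditionally on $a_j$, for every $s>0$,
$$\mathrm{Var}(|h_j|^2)\le\gamma_j^2,\qquad \mathbb P(|h_j|^2\ge\gamma_j)\ge\frac1{2e},\qquad \mathbb P(|h_j|^2\le s\gamma_j)\le es. \tag{8}$$
The first bound holds because the variance is $2\varepsilon\gamma_j-\varepsilon^2$. For the second, intersect the independent events $\mathrm{Re}(a_j^*\tilde a_j)\ge0$ and $|\tilde a_j|\ge1$. For the third, apply Chernoff's bound with $\lambda=1/(s\gamma_j)$ to
$$\mathbb Ee^{-\lambda|h_j|^2}=\frac1{1+\lambda\varepsilon}\exp\Big(-\frac{\lambda(\gamma_j-\varepsilon)}{1+\lambda\varepsilon}\Big)\le\frac1{1+\lambda\gamma_j}.$$
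Unconditionally, $\gamma_j\ge\varepsilon$, and for $\varepsilon<1$ the density of $\gamma_j$ is at most $1/(1-\varepsilon)$.

*3) Bob's rate function.* Let $c(q)=\mathbb E\log(1+q|g_1|^2)$. This function is increasing and strictly concave, with $c'(0)=1$ and $c(q)\le\log(1+q)$. Put $J_Q=\int_0^Qc'(q)^2dq$ and $J=J_\infty$.

Let $G,G'$ be independent unit exponentials. The ratio $(G-G')/(G+G')$ is uniform on $(-1,1)$ and independent of $G+G'$. Since $c'(q)=\mathbb E[G/(1+qG)]$,
$$J=\mathbb E\,\frac{GG'\log(G/G')}{G-G'}=\frac12\int_0^1\Big(\frac1v-v\Big)\log\frac{1+v}{1-v}\,dv=\frac12\Big(\frac{\pi^2}4-1\Big). \tag{9}$$

*4) The boundary.* The function $b$ is increasing, and $\sqrt{2u}\le b(u)\le\sqrt{8u}$. Hence $\int_0^Ub=\Theta(U^{3/2})$. For a fixed integer $K\ge3$ and $0\le i\le K$, let
$$u_i=iU/K,\qquad t_i=M^{-1/2}e^{-u_i},\qquad b_i=b(u_i),$$
so that $t_K=\tau$. For $1\le i\le K-1$, let $r_i=\min\{2,\sqrt{2\ell}/b_i\}$. Then
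$$b_i^2\ge\frac{2U}K,\qquad r_i-1\ge\frac1{\sqrt{2K}},\qquad Mt_i^{r_i}\,e^{r_i(r_i-1)b_i^2/2}=1. \tag{10}$$
If $u_i\le\ell/4$, then $r_i=2$ and these relations are immediate. Otherwise, $r_i-1=\sqrt{\ell-2u_i}/b_i$ with $\ell-2u_i\ge\ell/K$, and the identity follows from $\ell/2+u_i+b_i^2/2=b_i\sqrt{2\ell}$.

### B. Lower Bound

**Theorem 1 (Lower bound).** *Assume the model of Section II and one of (R1)–(R3). For every $\eta>0$, there is a reliable $\delta$-covert sequence of codes with $\log|\mathcal W|\ge(1-\eta)L_n$ for all large $n$. In (R3), these codes satisfy $\mathrm{TV}(\mathbb P_1,\mathbb P_0)\to0$.*

All three constructions have the same form. The secret is a codebook of independent vectors $X_j(m)\sim\mathcal{CN}(0,I_B)$, and Alice sends
$$x_j=\sqrt{P(\xi_j)}\,X_j(W).$$
The power rule $P$ depends on $n$ but is bounded by a constant. We write $P$ for $P(\xi_1)$ inside expectations. The first lemma shows that Bob need not be told the power.

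**Lemma 1.** *Let $p=\mathbb P(P>0)$ and $R=n\,\mathbb Ec(\theta P)$. Suppose that*
$$\mathbb EP^2=o\big(M(\mathbb EP)^2\big),\qquad p\log n=o(B\,\mathbb EP). \tag{11}$$
*Then, for each $\eta\in(0,1)$, the scheme is reliable with $|\mathcal W|=\lceil e^{(1-\eta)R}\rceil$.*

*Proof.* Since $P$ is bounded, $R=\Theta(n\,\mathbb EP)$. The inequality $(\mathbb EP)^2\le p\,\mathbb EP^2$ and (11) give $Mp\to\infty$ and $Mp\log n=o(R)$. For $\beta\in\mathbb C^M$, define
$$\imath_\beta(m)=\sum_j\Big[B\log(1+|\beta_j|^2)+\frac{\|V_j\|^2}{1+|\beta_j|^2}-\|V_j-\beta_jX_j(m)\|^2\Big].$$
Let $\mathcal B$ be the set of vectors with at most $2Mp$ nonzero entries, each lying in $n^{-2}(\mathbb Z+\mathrm i\mathbb Z)$ and having modulus at most $\log n$. Then $\log|\mathcal B|=O(Mp\log n)=o(R)$. Bob looks for a unique $m$ such that
$$\max_{\beta\in\mathcal B}\imath_\beta(m)>(1-\eta/2)R.$$

An incorrect codeword is independent of $V$, so it satisfies $\mathbb E[e^{\imath_\beta(m)}\mid V]=1$. By Markov's inequality, some incorrect message passes with probability at most $|\mathcal W||\mathcal B|e^{-(1-\eta/2)R}\to0$.

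For the correct message, let $\alpha_j=\sqrt{\theta P(\xi_j)}\,g_j$ and $I=B\sum_j\log(1+|\alpha_j|^2)$. The variable $I$ has mean $R$ and variance at most $2\theta^2MB^2\,\mathbb EP^2=o(R^2)$. Given $\alpha$, the variable $\imath_\alpha(W)$ has mean $I$ and variance
$$2B\sum_j\frac{|\alpha_j|^2}{1+|\alpha_j|^2}\le2I.$$
Thus $\imath_\alpha(W)/R\to1$ in probability.

W.h.p., rounding $\alpha$ toward zero produces some $\beta\in\mathcal B$, and both $\|X(W)\|^2$ and $\|N^{(b)}\|^2$ are at most $2n$. On the segment from $\alpha$ to $\beta$, the partial derivatives of $\imath$ then have absolute sum $O(n\log^2n)$. Hence $\imath_\beta(W)=\imath_\alpha(W)+o(1)$, and the correct message passes w.h.p. ∎

Let $\varphi_s$ be the $\mathcal{CN}(0,(1+s)I_B)$ density. Under $\mathrm H_1$, Willie's blocks are i.i.d. with density $\mathbb E\varphi_s$, where $s=|h_1|^2P$. When analyzing covertness, we reset $s$ to zero in every block with $|\tilde a_j|^2>2\ell$. This changes $\mathbb P_1$ by at most $Me^{-2\ell}=1/M$ in total variation. After this truncation,
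$$s\le\big(\sqrt{\xi_1}+\sqrt{2\varepsilon\ell}\big)^2P,\qquad \mathbb Es\le\mathbb E[\gamma_1P]. \tag{12}$$

**Lemma 2.** *If $\sqrt B\,\operatorname{ess\,sup}s\to0$ and $\limsup\sqrt n\,\mathbb Es\le d$, then the scheme is $\delta$-covert.*

*Proof.* Put $\bar s=\mathbb Es$ and $v=(s-\bar s)/(1+\bar s)$, and let $v'$ be an independent copy of $v$. A Gaussian integral gives
$$\chi^2(\mathbb E\varphi_s\,\|\,\varphi_{\bar s})=\mathbb E(1-vv')^{-B}-1.$$
Since $\mathbb Ev=0$ and $B|vv'|\to0$ uniformly, this is $O((B\,\mathbb Es^2)^2)=o(B\bar s^2)=o(1/M)$. Relative entropy is at most $\chi^2$, so Pinsker's inequality gives $\mathrm{TV}(\mathbb P_1,\varphi_{\bar s}^{\otimes M})\to0$.

The optimal test between $\varphi_{\bar s}^{\otimes M}$ and $\mathbb P_0$ thresholds $\bar T$. Under these two laws, $\bar T$ is asymptotically $\mathcal N(\sqrt n\,\bar s,1)$ and $\mathcal N(0,1)$, respectively. Their distance is therefore at most $2\Phi(d/2)-1+o(1)$. ∎

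*Proof of Theorem 1.* In each regime we give covert power rules that satisfy (11) and make $\liminf R/L_n$ arbitrarily close to one. We may assume $\eta<1/2$.

*Regime (R1).* Set
$$P_*=\max\Big\{\frac d{\eta\varepsilon^2\sqrt n},\frac{\log^2n}B\Big\},\qquad t=\frac d{(1+\eta)\varepsilon\sqrt n\,P_*},$$
and let $P(\xi)=P_*\mathbf 1\{\xi\le t\}$. Then $P_*\to0$, $t\le\eta\varepsilon$, and $(1-\eta)t\le p\le t$.

Active blocks have $\gamma_j\le(1+\eta)\varepsilon$. Thus (12) gives $\mathbb Es\le d/\sqrt n$ and
$$\sqrt B\,s=O(\sqrt B\,\varepsilon\ell P_*)=O\Big(\frac\ell{\varepsilon\sqrt M}+\frac{\log^3n}{\sqrt B}\Big)\to0,$$
so Lemma 2 applies. Conditions (11) hold because $BP_*\ge\log^2n$ and
$$(1+\eta)Mt=\min\Big\{\eta\varepsilon M,\frac{d\sqrt n}{\varepsilon\log^2n}\Big\}\to\infty.$$
Finally, $R\sim\theta npP_*\ge\frac{1-\eta}{1+\eta}L_n$.

*Regime (R2).* Fix $Q>0$, put $w=\sqrt{2\theta d/J_Q}\,n^{-1/4}$, and use the truncated water-filling rule
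$$\theta P(\xi)=\int_0^Q\mathbf 1\{\xi<wc'(q)\}\,dq. \tag{13}$$
Since $c'$ is decreasing, for $q<Q$ we have $\theta P(\xi)>q$ exactly when $\xi<wc'(q)$.

Using $\varepsilon=o(w)$, we obtain
$$\theta\,\mathbb E[\gamma_1P]\le\tfrac12w^2J_Q+\varepsilon wQ=(1+o(1))\,\theta d/\sqrt n .$$
Also, $\sqrt B\,s=O(\sqrt B(w+\varepsilon\ell))=O(\sqrt B\,n^{-1/4})\to0$. Hence Lemma 2 applies. Conditions (11) hold because $p$, $\mathbb EP$, and $\mathbb EP^2$ are all $\Theta(w)$, while $Mw\to\infty$. Moreover,
$$R=n\int_0^Qc'(q)\,\mathbb P(\xi_1<wc'(q))\,dq\sim nwJ_Q=\sqrt{2\theta dJ_Q}\;n^{3/4}.$$
By (9), taking $Q$ large proves the claim.

*Regime (R3).* Fix $K\ge3$ and set
$$P(\xi)=\frac{(1-2\eta)\,b_i}{\sqrt B\,\xi}\qquad\text{for }t_{i+1}\le\xi<t_i,\quad 1\le i\le K-2, \tag{14}$$
with $P(\xi)=0$ otherwise. Active blocks have $\xi\ge t_{K-1}=\tau e^{U/K}$. Since $\tau\sqrt B\ge1$, we have $P=O(\sqrt Ue^{-U/K})\to0$ uniformly.

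The density of $\xi_1$ tends to one uniformly on the active range. Therefore
$$R\sim\theta n\,\mathbb EP\sim(1-2\eta)\,\theta\sqrt{nM}\;\frac UK\sum_{i=1}^{K-2}b_i\ \ge\ (1-2\eta)\big(1-O(1/K)\big)L_n .$$
Conditions (11) hold because $\mathbb EP=\Theta(U^{3/2}/\sqrt B)$ and $\mathbb EP^2=O(U/(B\tau))=O(UM/B)$.

It remains to prove covertness. Since $\varepsilon\sqrt M\le e^{-U}$,
$$\frac{\varepsilon}{t_{K-1}}=\varepsilon\sqrt M\,e^{(1-1/K)U}\le(\varepsilon\sqrt M)^{1/K}=o(1/\ell).$$
By (12), for large $n$ we then have $\sqrt B\,s\le(1-\eta)b_i$ on the $i$th interval of (14).

Let $p_i\le t_i$ be the probability of that interval, and let $f_i$ be Willie's block density conditioned on it. Write $\mathbb E_0$ for expectation under $\varphi_0$. For $1<r\le2$ and small $s$,
$$\mathbb E_0(\varphi_s/\varphi_0)^r=\big[(1+s)^{r-1}(1-(r-1)s)\big]^{-B}=e^{r(r-1)Bs^2/2+O(Bs^3)}.$$
Jensen's inequality and the bound $|y-1|^r\le1+y^r$ for $y\ge0$ now give
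$$\mathbb E_0|f_i/\varphi_0-1|^{r_i}\le2\exp\Big(\tfrac12r_i(r_i-1)(1-\eta)^2b_i^2+o(U)\Big). \tag{15}$$

Willie's block density is $\varphi_0+\sum_ip_i(f_i-\varphi_0)$. It is the average of $K$ densities, namely the $K-2$ densities $\varphi_0+Kp_i(f_i-\varphi_0)$ and two copies of $\varphi_0$. For $y\ge-1$ and $1<r\le2$,
$$(1+y)\log(1+y)-y\le\frac{2|y|^r}{r-1}.$$
Indeed, the left side is at most $y^2$ for $|y|\le1$, and $\log(1+y)\le y^{r-1}/(r-1)$ for $y>1$.

Combining this inequality with (10), (15), and the convexity of relative entropy $\mathcal D$ yields
$$\begin{aligned}M\,\mathcal D(\mathbb E\varphi_s\,\|\,\varphi_0)&\le O(1)\max_i\,Mt_i^{r_i}\,\mathbb E_0|f_i/\varphi_0-1|^{r_i}\\&\le\max_i\,\exp\Big(-\tfrac\eta2r_i(r_i-1)b_i^2+o(U)\Big)\to0 .\end{aligned}$$
Pinsker's inequality gives $\mathrm{TV}(\mathbb P_1,\mathbb P_0)\to0$. Taking $K$ large and $\eta$ small completes the proof. ∎

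### C. Converse (Upper Bound)

**Theorem 2 (Upper bound).** *Assume the model of Section II and one of (R1)–(R3). Every reliable $\delta$-covert sequence of codes satisfies $\log|\mathcal W|\le(1+o(1))L_n$.*

The tests used below depend only on the block energies $T_j$, so Willie need not know the code. For a pair $(a,x)$, define
$$\mu_j=\mathbb E[\nu_j\mid a,x]=\gamma_j\|x_j\|^2/\sqrt B .$$
Alarm probabilities in the following lemmas are conditional on $(a,x)$, and their $o(1)$ terms are uniform in $(a,x)$. The first lemma turns a test into a constraint on codewords.

**Lemma 3.** *Let $\mathcal G$ be a set of pairs $(a,x)$. Suppose a test has $\mathbb P_{FA}\le f+o(1)$ and raises an alarm with probability at least $f'-o(1)$ whenever $(a,x)\notin\mathcal G$, where $f$ and $f'$ are constants with $f'-f>\delta$. Let $\mathcal A$ be a set that contains $a$ w.h.p.*

*Then, for any reliable $\delta$-covert sequence and all large $n$, there exist $a\in\mathcal A$ and a deterministic code for Bob's channel, decoded with knowledge of $g$, with the following properties. It has $\Omega(|\mathcal W|)$ messages, its maximal error probability is $o(1)$, and all its codewords satisfy $(a,x)\in\mathcal G$.*

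*Proof.* Covertness gives $\mathbb P((a,x)\notin\mathcal G)\le(\delta+f)/f'+o(1)$, which is bounded away from one. Let $P_e\to0$ be Bob's average error probability. By Markov's inequality, his error probability given $(W,S,a)$ is at most $\sqrt{P_e}$ w.h.p.

With probability bounded away from zero, this event occurs together with $a\in\mathcal A$ and $(a,x)\in\mathcal G$. Since $W$ is uniform and independent of $(S,a)$, there is a value of $(S,a)$ for which a constant fraction of the messages satisfy all three conditions. Fixing this value does not change the law of Bob's fading or noise. ∎

Let $\mathcal C$ be any subcode of the code in Lemma 3, and let $\bar P_j$ be the average of $\|x_j\|^2/B$ over $\mathcal C$. Fano's inequality and the Gaussian maximum-entropy bound, conditioned on $g$, give
$$(1-o(1))\log|\mathcal C|\le\log2+B\sum_jc(\theta\bar P_j). \tag{16}$$

**Lemma 4.** *For each fixed $D>0$, there is a test with $\mathbb P_{FA}\le\Phi(-D/2)+o(1)$ that raises an alarm with probability at least $\Phi(D/2)-o(1)$ whenever $\sum_j\mu_j>D\sqrt M$.*

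*Proof.* Willie raises an alarm if $\bar T>D/2$ or $\max_jT_j>M^{1/3}$. Under $\mathrm H_0$, the second event has probability at most $9M^{-1/3}$, which gives the false alarm bound.

Suppose that $\mu_j\ge M^{2/5}$ for some $j$. By (8), $\nu_j\ge2M^{1/3}$ w.h.p. Chebyshev's inequality then gives $T_j>M^{1/3}$ w.h.p.

Otherwise, (8) gives
$$\mathrm{Var}\Big(\sum_j\nu_j\Big)\le M^{2/5}\sum_j\mu_j=o\Big(\big(\textstyle\sum_j\mu_j\big)^2\Big).$$
Hence $\bar\nu\ge D-o(1)$ w.h.p. The claim follows from the stochastic monotonicity and asymptotic normality of $\bar T$. ∎

Regime (R3) requires tests that also respond to how the energy is divided among the blocks.

**Lemma 5.** *Assume (R3), and fix $K\ge3$, $\eta\in(0,1)$, and $A\ge1$.*

*(a) For each $1\le i\le K-1$, there is a test with $\mathbb P_{FA}\to0$ that raises an alarm w.h.p. whenever at least $Mt_i$ blocks have $\mu_j\ge(1+\eta)b_i$.*

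*(b) There is a test with $\mathbb P_{FA}\to0$ that raises an alarm with probability at least $1-24e/A-o(1)$ whenever $\sum_{j:\,\mu_j\ge A\sqrt U}\mu_j\ge M\tau$.*

*Proof.* (a) Put $k=Mt_i$, $y=r_ib_i$, and $z=(\ell/2-2u_i)_+$. In both cases of (3), substitution gives
$$\ell-\tfrac12y^2=2z,\qquad\log k-\tfrac12(y-b_i)^2=z .$$
Define
$$q_0=\mathbb P(T(0)>y),\qquad q_1=\frac1{2e}\,\mathbb P\big(T((1+\eta)b_i)>y\big).$$
By (10),
$$(y-b_i)^2-\big(y-(1+\eta)b_i\big)_+^2\ge\min\{r_i-1,\eta\}^2\,b_i^2=\Omega(U).$$
Consequently, (7) shows that, for some constant $\kappa>0$ and all large $n$,
$$Mq_0=e^{2z+o(U)},\qquad kq_1\ge e^{z+\kappa U},\qquad q_0=o(q_1).$$

Let $C=\#\{j:T_j>y\}$. Willie raises an alarm if $C>Mq_0+kq_1/2$. Chebyshev's inequality gives $\mathbb P_{FA}\le4Mq_0/(kq_1)^2\to0$.

Under the stated alternative, the blocks are conditionally independent, and each exceeds $y$ with probability at least $q_0$. By (8), at least $k$ of them do so with probability at least $q_1$. Thus $\Delta=\mathbb EC-Mq_0\ge3kq_1/4$ for large $n$, and $\mathrm{Var}(C)\le Mq_0+\Delta$. The probability of no alarm is at most $9(Mq_0+\Delta)/\Delta^2\to0$.

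(b) Put $y=3\sqrt U$ and
$$Y_j=(T_j-y)_+-\mathbb E(T(0)-y)_+ .$$
Willie raises an alarm if $\sum_jY_j>M\tau/A$. For large $n$, (6) gives
$$\mathbb E(T(0)-y)_+^2\le\mathbb Ee^{y(T(0)-y)}\le e^{-4U}.$$
In particular, $Y_j\ge-1$. Under $\mathrm H_0$, the sum of $Y_j$ over any fixed set of blocks has mean zero and variance at most $Me^{-4U}=o(M^2\tau^2)$. Hence $\mathbb P_{FA}\to0$.

Under the stated alternative, let $\mathcal J=\{j:\mu_j\ge A\sqrt U\}$. Stochastic monotonicity and the same variance bound give $\sum_{j\notin\mathcal J}Y_j\ge-M\tau/A$ w.h.p.

Say that block $j\in\mathcal J$ *fails* if $T_j<10\mu_j/A$. By (8), $\nu_j\ge12\mu_j/A$ with probability at least $1-12e/A$. Since $\mu_j/A\ge\sqrt U\to\infty$, Chebyshev's inequality shows that the block fails with probability at most $12e/A+o(1)$. By Markov's inequality, with probability at least $1-24e/A-o(1)$, the failing blocks carry at most half of $\sum_{j\in\mathcal J}\mu_j$.

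A failing block has $Y_j\ge-\mu_j/A$. Every other block of $\mathcal J$ has $Y_j\ge10\mu_j/A-3\sqrt U-1\ge6\mu_j/A$. On the preceding event, therefore,
$$\sum_{j\in\mathcal J}Y_j\ge\frac5{2A}\sum_{j\in\mathcal J}\mu_j\ge\frac{5M\tau}{2A}.$$
Together with the bound outside $\mathcal J$, this triggers the alarm. ∎

*Proof of Theorem 2.* For (R1) and (R2), fix $D>d$ and let $\mathcal G=\{\sum_j\mu_j\le D\sqrt M\}$. Since $\Phi(D/2)-\Phi(-D/2)>\delta$, Lemmas 3 and 4 supply a code with $\Omega(|\mathcal W|)$ messages that satisfies (16) and
$$B\sum_j\gamma_j\bar P_j\le D\sqrt n. \tag{17}$$

*Regime (R1).* Since $c(q)\le q$ and $\gamma_j\ge\varepsilon$, we have $B\sum_jc(\theta\bar P_j)\le\theta D\sqrt n/\varepsilon$. Letting $D\downarrow d$ proves the claim.

*Regime (R2).* For $\lambda>0$, let
$$c^*(\lambda)=\sup_{q\ge0}\{c(q)-\lambda q\}=\int_0^\infty(c'(q)-\lambda)_+\,dq .$$
Then $\int_0^\infty c^*(\lambda)\,d\lambda=J/2$ and $c^*(\lambda)\le(\log(1/\lambda))_+$.

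Put $w=\sqrt{2\theta D/J}\,n^{-1/4}$. The independent variables $c^*(\gamma_j/w)$ have mean at most $wJ/(2(1-\varepsilon))$ and second moment $O(w)$. Since $Mw\to\infty$ and $\varepsilon\to0$, for any fixed $\eta>0$ the event
$$\mathcal A=\Big\{\sum_jc^*(\gamma_j/w)\le(1+\eta)MwJ/2\Big\}$$
holds w.h.p. Using this event in Lemma 3 and applying (17), we obtain
$$B\sum_jc(\theta\bar P_j)\le B\sum_jc^*(\gamma_j/w)+\frac{\theta D\sqrt n}w\le(1+\eta)\sqrt{2\theta DJ}\;n^{3/4}.$$
Let $\eta\downarrow0$ and $D\downarrow d$, and use (9).

*Regime (R3).* Choose $D$ with $\Phi(-D/2)=(1-\delta)/4$, and let $A=200/(1-\delta)$. Fix $K\ge3$ and $\eta\in(0,1)$. Put $m_i=(1+\eta)b_i$ for $1\le i<K$, and $m_K=A\sqrt U$. Let $\mathcal G$ be the set of pairs satisfying
$$\sum_j\mu_j\le D\sqrt M,\qquad \#\{j:\mu_j\ge m_i\}<Mt_i\ \ (1\le i<K),\qquad\sum_{j:\,\mu_j\ge m_K}\mu_j<M\tau. \tag{18}$$
Willie runs all the tests of Lemmas 4 and 5 and raises an alarm if any of them does. This test meets the hypothesis of Lemma 3 with $f=(1-\delta)/4$ and $f'=(1+\delta)/2$.

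Let $\mathcal I_i=\{j:t_i\le\gamma_j<t_{i-1}\}$ for $1\le i\le K$. Let $\mathcal A$ be the event that
$$\sum_{j\in\mathcal I_i}\frac1{\gamma_j}\le(1+\eta)\frac{MU}K\ \ \text{for all }i,\qquad\min_j\gamma_j\ge\frac1{M\log U},\qquad\sum_{j:\,\gamma_j<\tau}\Big(1+\log\frac\tau{\gamma_j}\Big)\le M\tau\log U. \tag{19}$$
The density of $\gamma_j$ is at most $1+o(1)$. The first sum in (19) thus has mean at most $(1+o(1))MU/K$ and variance $O(M/t_i)=O(M^2)$. The second condition fails with probability $O(1/\log U)$. The last sum has mean $O(M\tau)$. Hence $\mathcal A$ holds w.h.p.

Take $a$ and the code supplied by Lemma 3. For any of its codewords, define
$$\rho_j=B\log\Big(1+\frac{\theta\|x_j\|^2}B\Big)=B\log\Big(1+\frac{\theta\mu_j}{\sqrt B\,\gamma_j}\Big)\le\theta\sqrt B\,\frac{\mu_j}{\gamma_j}.$$
We bound $\sum_j\rho_j$ over three ranges of $\gamma_j$, using $M\sqrt B=\sqrt{nM}$.

First, the blocks with $\gamma_j\ge t_0=M^{-1/2}$ contribute at most $\theta D\sqrt{nM}$, by (18).

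Second, consider $\mathcal I_i$ for $1\le i\le K$. The last two conditions in (18) imply
$$\sum_{j:\,\mu_j\ge m_i}\mu_j\le m_KMt_i+M\tau\le(m_K+1)Mt_i .$$
Splitting $\mathcal I_i$ according to whether $\mu_j<m_i$, and using (19), gives
$$\sum_{j\in\mathcal I_i}\frac{\mu_j}{\gamma_j}\le(1+\eta)\,m_i\frac{MU}K+(m_K+1)M .$$

Third, consider the blocks with $\gamma_j<\tau$. There are none if $\tau=\varepsilon$. If $\tau=1/M$, then (19) gives $\rho_j\le(\sqrt B/\tau)\,\theta\mu_j\log U$. If $\tau=B^{-1/2}$, then
$$\rho_j=B\log\Big(1+\theta\mu_j\frac\tau{\gamma_j}\Big)\le\frac{\sqrt B}\tau\Big(\theta\mu_j+\log\frac\tau{\gamma_j}\Big).$$
By (19), there are at most $M\tau\log U$ such blocks. By (18), their $\mu_j$ sum to at most $M\tau(m_K\log U+1)$. In every case, their total contribution is $O(\sqrt{nM}\,\sqrt U\log^2U)$.

Since $b$ is increasing, $\frac UK\sum_{i=1}^{K-1}b_i\le\int_0^Ub$. Adding the three contributions shows that every codeword satisfies
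$$\sum_j\rho_j\le\theta\sqrt{nM}\Big[(1+\eta)^2\int_0^Ub(u)\,du+\frac{2A}KU^{3/2}+o(U^{3/2})\Big]. \tag{20}$$

Different codewords may divide their energy differently, so one more step is needed before applying (16). By (18) and (19), $\|x_j\|^2\le D\sqrt n\,M\log U\le n^2$ for large $n$. The vector $(\lceil\|x_j\|^2\rceil)_{j\le M}$ therefore takes at most $(n^2+1)^M$ values. It is constant on a subcode $\mathcal C$ with
$$\log|\mathcal C|\ge\log|\mathcal W|-O(M\log n)=\log|\mathcal W|-o(\sqrt{nM}).$$
For any fixed codeword of $\mathcal C$, we have $B\bar P_j\le\|x_j\|^2+1$, and hence $Bc(\theta\bar P_j)\le\rho_j+\theta$. Combining (16) and (20) gives
$$\limsup\frac{\log|\mathcal W|}{L_n}\le(1+\eta)^2+O(A/K).$$
The constant $A$ depends only on $\delta$. Letting $K\to\infty$ and $\eta\downarrow0$ completes the proof. ∎

In (R3), $L_n$ does not depend on $\delta$, so the transition is sharp. Alice can send $(1-\eta)L_n$ nats while $\mathbb P_{FA}+\mathbb P_{MD}\to1$. For any reliable code carrying $(1+\eta)L_n$ nats, Theorem 2 applied along subsequences shows that the optimal detector has $\mathbb P_{FA}+\mathbb P_{MD}\to0$.

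## IV. Evaluation

We now evaluate (4) analytically and compare the optimal detector with the power detector. The assumptions of Section II-A remain in force. The first corollary identifies when the conclusion of [8] survives.

**Corollary 1.** *If $\liminf\varepsilon>0$, the covert throughput is $\Theta(\sqrt n)$. If $\varepsilon\to0$, then $\omega(\sqrt n)$ nats can be sent reliably with $\mathrm{TV}(\mathbb P_1,\mathbb P_0)\to0$.*

*Proof.* The first case lies in (R1). For the second, fix $\varepsilon_0\in(0,1)$. For large $n$, Alice can replace $a_j$ by $\sqrt\sigma\,a_j+\sqrt{1-\sigma}\,a_j'$, where $\sigma=(1-\varepsilon_0)/(1-\varepsilon)$ and the $a_j'$ are fresh $\mathcal{CN}(0,1)$ variables. This realizes (2) with error $\varepsilon_0$, so Theorem 1 gives at least $\theta d\sqrt n/(2\varepsilon_0)$ nats. A diagonal argument with $\delta\to0$ and $d/\varepsilon_0\to\infty$ finishes the proof. ∎

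For polynomial growth, let $M=n^m$ with $0<m<1$, and let $\varepsilon=n^{-k}$ with $k\ge0$. By (4), the throughput exponent is
$$\frac12+\min\Big\{k,\ \frac14,\ \frac m2\Big\}$$
whenever exactly one term attains the minimum. With a perfect estimate, the formulas are as follows.

**Corollary 2.** *Let $\varepsilon=0$ and $v=\log(M^3/n)$. The covert throughput is given below, up to a factor $1+o(1)$ in every row but the fourth.*

| Number of blocks | Throughput (nats) |
|---|---|
| $M\le n^{1/3}$ | $\theta\sqrt{nM}\;\ell^{3/2}/\sqrt8$ |
| $n^{1/3}\le M\le n^{2/5}$ | $\theta\sqrt{nM}\,\big(\ell^{3/2}/\sqrt8-v\sqrt{\ell/2}+v^{3/2}/3\big)$ |
| $n^{2/5}\le M=o(\sqrt n)$ | $\frac\theta3\sqrt{nM}\,\log^{3/2}(n/M^2)$ |
| $M=\Theta(\sqrt n)$ | $\Theta(n^{3/4})$ |
| $M/\sqrt n\to\infty$ | $\sqrt{(\pi^2/4-1)\theta d}\;n^{3/4}$ |

*Proof.* The first three rows follow by integrating (3) with $2U=\min\{\ell,\log(n/M^2)\}$. The last row is (R2).

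For the fourth row, the converse for (R2) still applies, because it used only $Mn^{-1/4}\to\infty$ and $\varepsilon\to0$. For achievability, take $P(\xi)=\mathbf 1\{\xi\le t\}$ with $t=\kappa n^{-1/4}$ and a constant $\kappa\in(0,1]$. Lemma 1 gives $\Theta(n^{3/4})$ nats, while
$$M\chi^2(\mathbb E\varphi_s\,\|\,\varphi_0)\le Mt^2\big((1-t^2)^{-B}-1\big)=O(\kappa^4).$$
The scheme is therefore $\delta$-covert for small enough $\kappa$. ∎

A modest pilot can be as useful as a perfect estimate. Suppose Alice learns $h_j$ by reciprocity from $\sqrt B$ pilot symbols at unit SNR, which is a vanishing fraction of a block. Then $\varepsilon=1/(1+\sqrt B)$. If $M\le n^m$ for some $m<1/2$, then (R3) holds and $\tau$ has the same value as for $\varepsilon=0$. The estimation error causes no first-order loss.

Finally, restricting Willie to a power detector can give the wrong exponent.

**Corollary 3.** *Let $\varepsilon=0$, $Mn^{-1/4}\to\infty$, and $M=o(\sqrt n)$. There are reliable codes carrying $\Theta(n^{3/4})$ nats for which every threshold test on $\bar T$ has $\mathbb P_{FA}+\mathbb P_{MD}\ge1-\delta-o(1)$. For every reliable code of that size, the optimal detector has $\mathbb P_{FA}+\mathbb P_{MD}\to0$.*

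*Proof.* Use rule (13). Its rate and reliability analysis required only $Mw\to\infty$. Under $\mathrm H_1$, we can write $\|Z_j\|^2=(1+s_j)\Gamma_j$, where $s_j=\xi_jP(\xi_j)$ and the $\Gamma_j$ are i.i.d. $\mathrm{Gamma}(B,1)$ variables independent of $(s_j)$. Thus
$$\bar T=\frac{\sum_j\Gamma_j-n}{\sqrt n}+\frac{\sum_js_j\Gamma_j}{\sqrt n}.$$
The first term is asymptotically $\mathcal N(0,1)$. The second has mean at most $d$ and variance at most $2B\,\mathbb Es_1^2=O(Bw^3)=O(n^{1/4}/M)\to0$. This proves the first claim.

Since $U\le\log(\sqrt n/M)$, we have $L_n=O(\sqrt{nM}\,U^{3/2})=o(n^{3/4})$. The second claim follows from the observation after the proof of Theorem 2. ∎

## V. Conclusion

The square root law for Rayleigh block fading depends on Alice's ignorance of Willie's channel. Under the assumptions of Section II, any estimate with vanishing error breaks the law, and a sufficiently accurate one raises the throughput to order $n^{3/4}$ when there are at least order $\sqrt n$ blocks. With fewer blocks and an accurate estimate, the throughput is determined by an area under the sparse detection boundary, and the power detector can be suboptimal by a polynomial factor.

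We have not determined the leading constants in the windows between (R1), (R2), and (R3). The results also do not cover blocks shorter than $\log^7n$, keys of limited length, or an adversary who knows his own fading.
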